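# Sharp Body-Order Thresholds for Cross-Chirality Generalization from Homo-Chiral Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for D-peptide design are trained on homo-chiral (L–L) complexes and used on hetero-chiral (D–L) complexes, although no symmetry relates the two. We determine, in terms of body order, exactly when the homo-chiral energy landscape fixes the hetero-chiral one. For $E(3)$-invariant energies, the largest admissible order is three for rigid molecules, four for vibrating molecules with excluded volume, and five when overlapping poses are also observed. For models with unrestricted axial features it is three in every case. At orders four and five, each hetero-chiral energy is a finite linear combination of homo-chiral energies, with polynomially bounded weights that do not depend on the model. This requires no regularity, and arbitrarily small vibrations suffice. When all poses are observed, we also determine at every higher order how many D-substitutions the training data must contain.

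## 1 Introduction

Nearly all structural data on protein–peptide binding concern two partners built from L-amino acids. A D-peptide drug calls for predictions in which one partner is mirrored and the other is not. Parity does not supply them, since it sends an L–L complex to a D–D complex.

Yang et al. (2026) treat this task as zero-shot generalization, and address it by injecting axial features into an equivariant latent diffusion model. They prove that axial feature injection (AFI) separates enantiomers with high probability and that the sampler is continuous in its condition. They also validate a designed binder experimentally. Their theory leaves open whether homo-chiral data determine the correct hetero-chiral answer at all.

We study this question for energies that are sums of terms with at most $k$ atoms each. Any seven atoms of a hetero-chiral complex are congruent to the same atoms in some homo-chiral arrangement, because one partner contributes at most three atoms and can be reflected in their plane. One might therefore expect generalization up to $k=7$. However, the data reveal only the sum of the terms, and the true thresholds are lower. Our contributions are:

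(1) We find the exact threshold in three data regimes, with and without axial features (Theorem 3.1).

(2) Up to the thresholds, we prove error bounds that are independent of the size and smoothness of the model (Theorems 3.2 and 3.5).

(3) We show that a mirror-image molecule is a finite signed mixture of unmirrored ones, as far as any three atoms can tell. This gives a class of deep chirality-aware models that provably generalize (Theorem 3.3 and Corollary 3.4).

(4) For every body order, we determine the number of D-substitutions needed in training when all poses are observed (Theorem 3.6).

## 2 Related Works

**Generalization across chirality.** D-Flow (Wu et al., 2024) and PepMirror (Yang et al., 2026) query a model trained on L-proteins with a mirrored target. Liang et al. (2026) test empirically whether a network trained on one handedness generalizes to the other. We know of no earlier identifiability theorem for mirroring only part of a complex.

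**Body-ordered models.** Body order organizes classical force fields, moment tensor potentials (Shapeev, 2016) and the atomic cluster expansion (Drautz, 2019). Work on their completeness asks whether two structures can have equal descriptors (Pozdnyakov et al., 2020; Nigam et al., 2024; Domina & Ceriotti, 2026; Hordan et al., 2026). Our question is whether the descriptor of an unseen structure lies in the linear span of the training descriptors.

**Extrapolation of structured models.** Dong & Ma (2023) prove out-of-distribution bounds for sums of low-dimensional functions under assumptions on marginals and dependence. Lachapelle et al. (2023) obtain Cartesian-product extrapolation for additive decoders. These are the closest results in spirit. In our setting, full coverage of the marginals is not sufficient, and the threshold depends on the geometry of rigid motions.

**Chiral recognition.** The three-point model of recognition goes back to Easson & Stedman (1933). Salem et al. (1987) showed that six-center forces are needed for chiral discrimination in the limit of free relative rotation. This concerns the averaged interaction rather than the whole landscape. The parity of multipoles, which we use at order three, is classical in this subject (Craig & Mellor, 1976).

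## 3 Method

### 3.1 Preliminary

A complex consists of $m\ge2$ *units* and $N$ labeled atoms. A unit may be a residue, as in frame-based models, or a whole molecule. Unit $i$ has a label set $A_i$, a *pivot* $p_i\in A_i$ such as a C$\alpha$ atom, and distinct reference positions $b_a\in\mathbb R^3$ with $b_{p_i}=0$. Its *stereocenter* consists of the pivot and three atoms $a_{i1},a_{i2},a_{i3}$ with $\det(b_{a_{i1}},b_{a_{i2}},b_{a_{i3}})>0$.

A configuration of *type* $s\in\{\pm1\}^m$ has the form
$$
x_a=c_i+s_iR_ib_a+\xi_a,\qquad a\in A_i,\quad R_i\in SO(3),\quad \xi_{p_i}=0 .
$$
We call $c=(c_1,\dots,c_m)$ the *trace* and $\max_a|\xi_a|$ the *vibration*. A *pose* is a configuration with no vibration. Unit $i$ is L if $s_i=1$ and D otherwise. We take vibrations small enough that the determinant in
$$
\chi_i(x)=\operatorname{sign}\det(x_{a_{i1}}-c_i,\;x_{a_{i2}}-c_i,\;x_{a_{i3}}-c_i)
$$
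stays bounded away from zero, so that $\chi_i(x)=s_i$.

Let $\mathcal C$ be a nonempty, open, $E(3)$-invariant set of traces. The main example is the hard-core set
$$
\mathcal C_\rho=\{c:\ |c_i-c_j|>\rho\text{ for all }i\neq j\},\qquad \rho>2\max_a|b_a| .
$$
We consider three regimes for the set $\Omega_s$ of configurations of type $s$. All orientations $R_i$ are allowed in each.

- **Rigid:** no vibration, and $c\in\mathcal C$.
- **Steric:** vibration less than $\varepsilon$, and $c\in\mathcal C$.
- **Free:** vibration less than $\varepsilon$, and arbitrary $c$. Units may overlap, as they do in noised training structures.

A function is *$k$-body* if
$$
F(x)=\sum_{|T|\le k}f_T(x_T),
$$
where $T$ runs over sets of atoms. We call it $E(3)$- or $SE(3)$-invariant if every term is. The second class allows axial features such as triple products. The terms need not share weights, decay, or be measurable. In the rigid regime only, we assume that they are continuous.

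### 3.2 Cross-chirality generalization as identifiability

A linear class of functions *transfers* if every member that vanishes on the all-L set $\Omega_{\mathbf 1}$ vanishes on every $\Omega_s$. The member of interest is the difference between a fitted energy and the true energy. Constants belong to our classes, so transfer also means that the homo-chiral Boltzmann weights determine those of every stereoisomer.

**Theorem 3.1 (Sharp thresholds).** *The largest order $k$ at which invariant $k$-body functions transfer is as follows.*

| Symmetry | Rigid | Steric | Free |
|---|---|---|---|
| $E(3)$ | 3 | 4 | 5 |
| $SE(3)$ | 3 | 3 | 3 |

*Up to the listed order, transfer holds for all units, all $\varepsilon>0$ and all $\mathcal C$. At the next order it fails, even for smooth terms, for all units and all sufficiently small $\varepsilon$. In the first two regimes the failure occurs for every $\mathcal C_\rho$.*

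An $SE(3)$-invariant function of three points is $E(3)$-invariant, since a reflection fixes the points. The positive assertions therefore follow from Theorems 3.2 and 3.5. Section 4 proves the negative ones.

### 3.3 Exact transfer of risk at order three

**Theorem 3.2 (Equal risk).** *Let $F$ be an $E(3)$-invariant three-body function with continuous terms. Fix the trace and the conformation of each unit, and let $F_s(R_1,\dots,R_m)$ be the value of $F$ at the pose of type $s$. Then, for Haar measure,*
$$
\|F_s\|_{L^2(SO(3)^m)}=\|F_{\mathbf 1}\|_{L^2(SO(3)^m)}\qquad\text{for every }s .
$$

*Proof.* Let $J$ be the unitary operator on $L^2(SO(3))$ that multiplies matrix coefficients of degree $\ell$ by $(-1)^\ell$. Spherical harmonics of degree $\ell$ have parity $(-1)^\ell$. Hence $(Ju)(R)=u(-R)$ whenever $u(R)=\phi(Rv)$ or $u(R)=\phi(R^{-1}v)$ on $O(3)$.

Consider one term as a function of the orientation $R\in O(3)$ of unit $i$. If it contains at most one atom of that unit, it has the first form. Otherwise it contains at most one outside atom $y$. By $E(3)$-invariance, it then has the second form with $v=y-c_i$, or is constant. Thus $F_s$ is obtained from $F_{\mathbf 1}$ by applying $J$ in each variable with $s_i=-1$. ∎

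### 3.4 Mirror images as signed mixtures

Vibrations permit a stronger statement, which needs no invariance. We use two *modes*:

- In **free mode**, a set of atoms of one unit is *light* if it has at most three elements.
- In **pivot mode**, it is *light* if it has at most two elements other than the pivot.

All signed measures below are finitely supported. The norm $\|w\|$ is the sum of the absolute weights, and $\langle w,F\rangle=\sum_yw(y)F(y)$. Let $\Lambda$ bound the diameter of the pose under consideration, let $0<\varepsilon\le\Lambda$, and put
$$
M=N\Lambda/\varepsilon .
$$
The letter $C$ denotes absolute constants.

**Theorem 3.3 (Mirror quadrature).** *There is an absolute $\kappa_0\in(0,1)$ with the following property. Let $y$ be a configuration of one unit with vibration at most $\kappa_0\varepsilon$. In either mode, there is a signed measure $w$ on configurations of the opposite chirality with vibration at most $\varepsilon$, such that $\|w\|\le M^C$ and*
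$$
\langle w,f\rangle=f(y)\qquad\text{for every function }f\text{ of a light set of atoms.}
$$
*In pivot mode, all these configurations have the same pivot position as $y$. In free mode, their pivots lie within $C\Lambda$ of it.*

The proof is in Appendix A.2. Its topological input is that the sphere $S^2$ is simply connected and a ball is contractible.

**Corollary 3.4 (Chirality-aware models that generalize).** *Treat the target as one unit, and let*
$$
F(x)=\sum_{T\subset\mathrm{target},\ |T|\le3}f_T(x_T,x_{\mathrm{binder}}),
$$
*where the $f_T$ are arbitrary scalar- or vector-valued functions. In the free regime, $|F|$ at a pose of the D-target is at most $M^C$ times its supremum over L-targets with the same binder coordinates.*

*Proof.* Fix the binder and apply Theorem 3.3 to the target. ∎

Each $f_T$ may be an arbitrarily deep network with axial features, so the model can enforce the chirality of the binder. Allowing four target atoms destroys the guarantee, as $F=1-\chi_{\mathrm{target}}$ shows.

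### 3.5 Stable transfer at orders four and five

At these orders a term need not be light in every unit, and Theorem 3.3 alone is insufficient. Reflection invariance supplies the missing information.

For a pose $x$, we define two sets of all-L configurations with vibration at most $\varepsilon$. The set $\mathcal D_4(x)$ consists of those whose trace lies within $\varepsilon$, pivot by pivot, of an $E(3)$-image of the trace of $x$. The set $\mathcal D_5(x)$ consists of those with diameter at most $C\Lambda$.

**Theorem 3.5 (Finite mirror formula).** *Let $x$ be a pose of any type, and let $k\in\{4,5\}$. There are finitely many $y_j\in\mathcal D_k(x)$ and weights $w_j$ such that*
$$
F(x)=\sum_jw_jF(y_j),\qquad \sum_j|w_j|\le(N\Lambda/\varepsilon)^C,
$$
*for every $E(3)$-invariant $k$-body function $F$.*

The proof is in Appendix A.3. In particular, a uniform homo-chiral error $\delta$ gives an error of at most $M^C\delta$ at poses of each of the $2^m$ stereoisomers. A factor of order $1/\varepsilon$ is unavoidable by Proposition 4.2.

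To deduce transfer at an arbitrary $x\in\Omega_s$, take the L-versions of its own unit conformations as the reference, so that $x$ becomes a pose. Then apply the theorem with a smaller vibration bound. By openness, $\mathcal D_4(x)\subset\Omega_{\mathbf 1}$ in the steric regime, and $\mathcal D_5(x)\subset\Omega_{\mathbf 1}$ in the free regime.

### 3.6 Training data needed at higher orders

A set $\mathcal S$ of types *determines* a type $t$ if every member of the class that vanishes on $\bigcup_{s\in\mathcal S}\Omega_s$ vanishes on $\Omega_t$.

**Theorem 3.6 (All body orders).** *Consider the free regime, and put $r=\lfloor k/4\rfloor$.*

*(a) For $SE(3)$-invariant $k$-body functions, $\mathcal S$ determines $t$ if and only if every real multilinear polynomial of degree at most $r$ that vanishes on $\mathcal S$ also vanishes at $t$.*

*(b) Suppose $m\ge2r$. Let $n(k)$ be the least $n$ such that the types with at most $n$ D-units determine all types. Then*
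$$
n_{SE(3)}(k)=r,\qquad
n_{E(3)}(k)=\begin{cases}r-1,&k\equiv4,5\pmod 8,\\ r,&\text{otherwise.}\end{cases}
$$

The proof is in Appendix A.4. For example, up to order seven, the all-L complex and its $m$ single D-substitutions determine all $2^m$ stereoisomers.

## 4 Counterexamples

The examples below use only units 1 and 2. Each sign function can be replaced by a smooth odd function that equals $\pm1$ at the relevant values, so all the examples can be made smooth.

### 4.1 Axial features

**Proposition 4.1.** *In every regime, $SE(3)$-invariant four-body functions do not transfer.*

*Proof.* The function $\chi_1-\chi_2$ vanishes on $\Omega_{\mathbf 1}$ and equals $\pm2$ when $s_1\ne s_2$. ∎

This function also vanishes on $\Omega_{-\mathbf 1}$. Augmenting the data with mirror images of whole complexes therefore does not restore transfer.

### 4.2 Rigid units

**Proposition 4.2.** *In the rigid regime, $E(3)$-invariant four-body functions do not transfer. Moreover, at a pose with $s_1\ne s_2$, the weights in Theorem 3.5 must satisfy $\sum_j|w_j|\ge c_0/\varepsilon$ for small $\varepsilon$, where $c_0>0$ depends on the units.*

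*Proof.* For $j=1,2,3$, choose coefficients $\lambda_{ja}$ on the stereocenter of unit 1 with $\sum_a\lambda_{ja}=0$ and $\sum_a\lambda_{ja}b_a=e_j$. Choose $\mu_{la'}$ in the same way for unit 2. Set
$$
Q_{jl}(x)=\Big(\sum_a\lambda_{ja}x_a\Big)\cdot\Big(\sum_{a'}\mu_{la'}x_{a'}\Big)
=-\frac12\sum_{a,a'}\lambda_{ja}\mu_{la'}|x_a-x_{a'}|^2 .
$$
The entries of $Q$ are invariant two-body functions, so those of its cofactor matrix are invariant four-body functions. At a pose, $Q=s_1s_2R_1^\top R_2$, and hence
$$
Q-\operatorname{cof}Q=(1-s_1s_2)\,Q .
$$
This vanishes at all-L poses, and it has an entry of modulus greater than one when $s_1\neq s_2$. On all-L configurations with vibration at most $\varepsilon$, every entry is $O(\varepsilon)$. ∎

### 4.3 Vibrating units

For atoms $a,a'$ in the stereocenter of unit 1 and $e,e'$ in that of unit 2, write
$$
\tau(x)=\det(x_{a'}-x_a,\;x_e-x_a,\;x_{e'}-x_a).
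$$

**Proposition 4.3.** *In the free regime, $E(3)$-invariant six-body functions do not transfer. Their value is undetermined at every configuration with $s_1\ne s_2$.*

*Proof.* Each of $\chi_1\tau$ and $\chi_2\tau$ is $E(3)$-invariant and involves six atoms. Their difference vanishes on $\Omega_{\mathbf 1}$ and equals $\pm2\tau$ when $s_1\ne s_2$.

Fix $e\ne e'$. Then $\tau$ is a nonzero function of $(x_a,x_{a'})$ that is affine in each argument. It cannot vanish on all pairs of vertices of a tetrahedron, so some choice of $a,a'$ gives $\tau(x)\neq0$. ∎

Excluded volume lowers the order by one. At close contact, the position of the partner reveals on which side of a face the pivot lies.

**Proposition 4.4.** *In the steric regime with $\mathcal C=\mathcal C_\rho$ and small $\varepsilon$, $E(3)$-invariant five-body functions do not transfer.*

*Proof.* Form $\tau$ from $a_{11},a_{12},a_{21},a_{22}$. Let $o_i$ be the fixed affine combination of $x_{a_{i1}}$ and $x_{a_{i2}}$ that, in a pose, is the foot of the perpendicular from $c_i$ to their line. Let $h_i>0$ be the length of that perpendicular, and put $d=\rho-h_1-h_2>0$.

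Suppose that $|c_1-c_2|>\rho$ and $|o_1-o_2|<d+\gamma$. The vectors $o_1-c_1$, $o_2-o_1$ and $c_2-o_2$ have lengths bounded away from zero. Their total length is at most $\rho+\gamma+O(\varepsilon)$, while their sum has length greater than $\rho$. The angles between them therefore tend uniformly to zero as $\gamma,\varepsilon\to0$. The determinant defining $\chi_i$ equals
$$
\det(x_{a_{i2}}-x_{a_{i1}},\;x_{a_{i3}}-x_{a_{i1}},\;o_i-c_i).
$$
Thus, for small $\gamma$ and $\varepsilon$, the sign $\chi_i$ agrees on this set with
$$
\tilde\chi_i=\operatorname{sign}\det(x_{a_{i2}}-x_{a_{i1}},\;x_{a_{i3}}-x_{a_{i1}},\;o_{3-i}-o_i).
$$

Let $\psi$ be smooth, positive below $(d+\gamma)^2$, and zero elsewhere. Then
$$
F=(\tilde\chi_1-\tilde\chi_2)\,\tau\,\psi(|o_1-o_2|^2)
$$
is a sum of two $E(3)$-invariant terms with five atoms each. It equals $(s_1-s_2)\tau\psi$ on every $\Omega_s$, and so vanishes on $\Omega_{\mathbf 1}$.

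Finally, take a pose with $s_1\neq s_2$ in which $c_1,o_1,o_2,c_2$ lie on a line in that order and $|c_1-c_2|=\rho+\gamma/2$. Turn the units about this line until the edges $a_{11}a_{12}$ and $a_{21}a_{22}$ are perpendicular, and place the other units far away. There $F\neq0$. ∎

## 5 Conclusion and Discussion

Homo-chiral data determine hetero-chiral energies up to a sharp body order. Arbitrarily small vibrations raise this order from three to four, and overlapping poses raise it to five. Both gains depend on reflection invariance. Axial features remain compatible with a guarantee when each term reads at most three atoms of the mirrored partner.

These results have limits. The positive theorems use data in all relative orientations, which simulation can supply but a database of bound structures cannot. The bounds at orders four and five are in the uniform norm, and we have not optimized their exponent. A general deep network such as PepMirror has no bounded body order, so the theorems neither certify nor contradict its empirical performance. They show that once a linear model class contains the examples of Section 4, a guarantee must rely on more than its fit to homo-chiral data.

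## Impact Statement

This work is theoretical. It may help in choosing architectures and training data for mirror-image drug design.

## A Theory Details

### A.1 Setup and notation

In each argument, $\delta$ bounds the function on the data. We write $u\approx v$ if $|u-v|\le M^C\delta$. This relation survives sums of $M^C$ terms, with a larger $C$. Such sums are nested only a bounded number of times. Since $M\ge8$, powers of $M$ absorb absolute constants.

For configurations $x,x'$ and a set $T$ of atoms, the mixed difference is
$$
\Delta_Tf=\sum_{S\subset T}(-1)^{|T\setminus S|}f(x'_S,x_{S^c}).
$$
It annihilates every term that omits an atom of $T$.

**Lemma A.1 (From bounds to finite formulas).** *Let $\varphi$ map configurations into a real vector space, and let $K>0$. Suppose that $|\ell(\varphi(x))|\le K\sup_{y\in\mathcal D}|\ell(\varphi(y))|$ for every linear functional $\ell$. Then $\varphi(x)=\sum_jw_j\varphi(y_j)$ for finitely many $y_j\in\mathcal D$, with $\sum_j|w_j|\le2K$.*

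*Proof.* Every functional that vanishes on $\varphi(\mathcal D)$ vanishes at $\varphi(x)$, so $\varphi(x)$ lies in the span of $\varphi(\mathcal D)$. On this span, the infimum of $\sum|w_j|$ over all representations is a seminorm. By Hahn–Banach, some functional dominated by this seminorm attains its value at $\varphi(x)$. Extending the functional linearly and applying the hypothesis shows that this value is at most $K$. ∎

We apply the lemma to the formal sum $\varphi(x)=\sum_T[T,x_T]$, where $T$ runs over the permitted sets of atoms. The functions $\ell\circ\varphi$ are then exactly the sums $\sum_Tf_T$. For invariant terms, we replace $x_T$ by its $E(3)$-orbit.

### A.2 Proof of the mirror quadrature

We work with one unit, and place the origin at the pivot of $y$. By symmetry we may assume that $y$ is D.

- In pivot mode, the pivot stays at the origin, $A$ is the set of other atoms, $G=SO(3)$, and $q=2$.
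- In free mode, $A$ is the set of all atoms of the unit, $G=SE(3)$, and $q=3$.

A *$\kappa$-box* of sign $\pm$ is a set
$$
\{x:\ |x_a-g(\pm b_a)|\le\kappa\varepsilon\text{ for all }a\in A\},\qquad g\in G,\quad |g(0)|\le\kappa C_0\Lambda .
$$
The *tube* $U^\pm(\kappa)$ is the union of these boxes, and $U_T^\pm(\kappa)$ is its projection to the atoms of $T$. In this subsection, differences are taken between configurations in a common box, of sign $+$ unless stated otherwise.

Passing to a *smaller tube* means decreasing $\kappa$ by an absolute factor. This happens a bounded number of times, and the factors do not depend on $C_0$. We choose $C_0$ last, so that $\kappa C_0\ge100$ throughout.

Suppose $|T|\le q$. Let $\sigma$ be the reflection in a plane that contains the points $b_a$, $a\in T$, and also contains the origin in pivot mode. For nonempty $T$, the map $h=-\sigma$ belongs to $G$, sends each of these points $b_a$ to $-b_a$, and satisfies $|h(0)|\le2\Lambda$. Consequently,
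$$
U_T^-(\kappa)\subset U_T^+(2\kappa).\tag{A.1}
$$

**Lemma A.2 (Connected fibers).** *Let $|S|<q$, and let $x,x''\in U^+(\kappa)$ agree on $S$. They are joined by a chain of at most $M^C$ configurations that agree with them on $S$, in which consecutive members differ in one atom and lie in a common $10\kappa$-box.*

*Proof.* Let $g$ and $g''$ define boxes containing $x$ and $x''$. Their images of $b_a$ differ by at most $2\kappa\varepsilon$ for each $a\in S$.

Consider free mode with $S=\{1,2\}$. We move $g$ to $g''$ in three stages. First translate until the images of $b_1$ agree. Next rotate about that point, along a shortest arc, until the images of $b_2$ agree. Finally rotate about the line through both images. Along this path, the images of $b_1$ and $b_2$ stay within $6\kappa\varepsilon$ of their starting positions.

If $S=\{1\}$, translate and then rotate about the image of $b_1$. If $S$ is empty, do the same with the image of the origin. In pivot mode, the fixed pivot plays the role of atom 1.

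Divide the path into steps that move each atom by at most $\kappa\varepsilon$. Keep the atoms of $S$ at $x_S$, and let the other atoms follow the path one at a time. ∎

The lemma also applies to projections of the tube. We use the following consequence for a function $f$ on $U_T^+$ and a set $S\subset T$ with $|S|<q$:

> (∗) If $\Delta_{S\cup\{a\}}f\approx0$ for every $a\in T\setminus S$, then, on a smaller tube, $\Delta_Sf$ depends only on $(x_S,x'_S)$, up to $\approx$.

To obtain (∗), sum the differences along the chain. The fixed points $x'_S$ stay inside the corresponding $12\kappa$-boxes.

A *$p$-cochain at scale $\eta$* is a function of $(p+1)$-tuples of points with diameter at most $\eta$. Its coboundary $\partial\omega$ is the alternating sum obtained by omitting one point at a time.

**Lemma A.3 (Discrete Poincaré lemma).** *Let $\omega$ be a $p$-cochain at scale $\eta$ with $\partial\omega\approx0$.*

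*(i) On a ball of radius at most $M^C\eta$, with $p\in\{1,2\}$, we have $\omega\approx\partial\theta$ at scale $\eta/100$ for some $\theta$.*

*(ii) On the $\eta$-neighborhood of a sphere of radius at most $M^C\eta$, with $p=1$, the same conclusion holds on the $\eta/100$-neighborhood.*

*Proof.* (i) Center the ball at zero. Put $u_j(z)=jz/n$, where $n\le M^C$ is large enough that consecutive maps differ by at most $\eta/100$. Define
$$
(\mathsf h\omega)(z_0,\dots,z_{p-1})=\sum_{j=0}^{n-1}\sum_{l=0}^{p-1}(-1)^l\,\omega(u_jz_0,\dots,u_jz_l,u_{j+1}z_l,\dots,u_{j+1}z_{p-1}).
$$
The prism identity (Hatcher, 2002, proof of Theorem 2.10) gives
$$
\partial\mathsf h\omega+\mathsf h\partial\omega=\omega-\omega(0,\dots,0).
$$
Here $\mathsf h\partial\omega\approx0$. For $p=1$, the constant equals $\partial\omega(0,0,0)\approx0$. For $p=2$, it is the coboundary of a constant 1-cochain.

(ii) Fix a north pole, and choose $n\le M^C$ so that one $n$-th of a great circle has length at most $\eta/100$. Given $z$, walk along a meridian in $n$ equal steps from the pole to a point of the sphere nearest to $z$, and then step to $z$. Let $\theta(z)$ be the sum of $\omega$ along this path.

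If $|z-z'|\le\eta/100$, sweep the first meridian onto the second through the smaller angle in $n$ steps, and then adjust its length. The moving endpoint stays within $\eta/10$ of $z$. The two paths and the edge $zz'$ therefore bound a disc made of $O(n^2)$ triangles of diameter at most $\eta$. Summing $\partial\omega$ over them gives $\omega(z,z')\approx\theta(z')-\theta(z)$. ∎

**Lemma A.4 (Splitting).** *Let $1\le|T|\le q$, and let $f$ be a function on $U_T^+$ with $\Delta_Tf\approx0$. Then $f\approx\sum_{S\subsetneq T}g_S(x_S)$ on a smaller tube, for some functions $g_S$.*

*Proof.* For $|T|=1$, use (∗) with $S=\varnothing$.

**Step 1 (Vanishing second differences).** Suppose that $\Delta_{\{a,a'\}}f\approx0$ for all pairs in $T$. By (∗), $\Delta_af\approx\omega_a(x_a,x_a')$. This is a 1-cochain on a ball in free mode, and on a neighborhood of a sphere in pivot mode.

Any three nearby positions of atom $a$ fit into one box with common positions for the other atoms. Hence $\partial\omega_a\approx0$, and Lemma A.3 gives $\omega_a\approx\partial g_a$. All first differences of $f-\sum_ag_a(x_a)$ are then $\approx0$, so this function is approximately constant by (∗). This settles $|T|=2$.

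**Step 2 (Integrate in one atom).** Let $T=\{1,2,3\}$, so that we are in free mode. By (∗),
$$
\Delta_{\{1,2\}}f\approx\beta(z,z';v,v'),
$$
where $z,z'$ are the positions of atom 1 and $v,v'$ are those of atom 2. As in Step 1, $\beta$ has coboundary $\approx0$ in each of the two variables.

For fixed nearby $z,z'$, the point $v$ ranges over a neighborhood of the sphere $|v-z|=|b_1-b_2|$. Lemma A.3(ii) provides $\gamma$ with
$$
\beta(z,z';v,v')\approx\gamma(z,z';v')-\gamma(z,z';v).
$$

**Step 3 (Remove the defect).** Decrease the scale, and take three nearby points $z,z',z''$. The expression
$$
\gamma(z',z'';v)-\gamma(z,z'';v)+\gamma(z,z';v)
$$
is defined for $v$ in a neighborhood of the sphere about $z$, and its increments in $v$ are $\approx0$. Any two points of this neighborhood are joined by $M^C$ small steps. The expression is therefore $\approx\omega(z,z',z'')$ for a function $\omega$ that does not depend on $v$.

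Evaluating four nearby points with a common $v$ shows that $\partial\omega\approx0$. Since $z$ ranges over a ball, Lemma A.3(i) gives $\omega\approx\partial\theta$.

**Step 4 (Integrate in the other atom).** For each fixed $v$, the cochain $\gamma(z,z';v)-\theta(z,z')$ now has coboundary $\approx0$ near the sphere about $v$. By Lemma A.3(ii), it is $\approx g_{12}(z',v)-g_{12}(z,v)$ for some $g_{12}$. Taking the difference in $v$ gives $\Delta_{\{1,2\}}g_{12}\approx\beta$.

Construct $g_{13}$ and $g_{23}$ in the same way, and apply Step 1 to $f-g_{12}-g_{13}-g_{23}$. ∎

*Proof of Theorem 3.3.* Let $F$ be any $q$-body function of the atoms in $A$, with $|F|\le\delta$ on $U^+(1/2)$. We lower its order while preserving its values on both tubes, starting from $F^{(q)}=F$.

Suppose that $F\approx F^{(j)}$ on $U^+(\kappa)\cup U^-(\kappa)$, where $F^{(j)}=\sum_{|T|\le j}f_T$ and $1\le j\le q$. For $|T|=j$, on boxes of sign $+$,
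$$
\Delta_Tf_T=\Delta_TF^{(j)}\approx0 .
$$
Lemma A.4 replaces $f_T$ by terms of lower order. By (A.1), the replacement is valid on smaller tubes of both signs. There are at most $N^3$ such terms, so we obtain a $(j-1)$-body function $F^{(j-1)}\approx F$ on both tubes.

After $q$ rounds, $F$ is approximately the same constant on $U^+(\kappa_0)$ and $U^-(\kappa_0)$. Hence $|F(y)|\le M^C\delta$, and Lemma A.1 supplies $w$. Configurations in $U^+(1/2)$ have vibration at most $\varepsilon$ and have the required pivot positions. ∎

### A.3 Proof of the finite mirror formula

Use pivot mode for $k=4$ and free mode for $k=5$. Suppose that $|F|\le\delta$ on $\mathcal D_k(x)$. By invariance, the same bound holds on the all-D mirror image of this set. By Lemma A.1, it suffices to prove $F(x)\approx0$.

Call a term *$i$-heavy* if its atoms in unit $i$ do not form a light set. In both modes, **an $i$-heavy term has at most one atom outside unit $i$**.

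**Step 1 (Matched pairs).** A *matched pair* for a unit is a pair $\alpha=(\alpha^+,\alpha^-)$ of signed measures on its L- and D-configurations with vibration at most $\varepsilon$, whose marginals agree on all light sets. Matched pairs form a vector space. Both members have the same mass and the same one-atom marginals. By Theorem 3.3, a configuration with vibration at most $\kappa_0\varepsilon$ has a *completion*: a matched pair of norm at most $M^C$, one member of which is the point mass at that configuration.

Given one pair per unit, set
$$
P(s)=\Big\langle\bigotimes_j\alpha_j^{s_j},F\Big\rangle,\qquad
H_i=\Big\langle(\alpha_i^+-\alpha_i^-)\otimes\bigotimes_{j\ne i}\alpha_j^+,\;F\Big\rangle .
$$
The contribution of a term to $P$ can depend on $s_i$ only if the term is $i$-heavy, and no term is heavy for two units. Therefore only $i$-heavy terms contribute to $H_i$, and
$$
P(s)=P(\mathbf 1)-\sum_{i:\,s_i=-1}H_i.\tag{A.2}
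$$

Suppose that all pairs have norm at most $M^C$, that all but at most one have mass one, and that the two homo-chiral product measures are supported in $\mathcal D_k(x)$ and its mirror image. Then
$$
P(\mathbf 1)\approx0,\qquad P(-\mathbf 1)\approx0,\qquad\sum_iH_i\approx0.\tag{A.3}
$$
To see this without a loss exponential in $m$, write each factor of mass one as a point mass in its support plus a measure of mass zero. A product with more than $k$ factors of mass zero annihilates $F$. At most $(m+1)^k$ products remain, and each has norm at most $M^C$.

**Step 2 (Prescribe one-atom marginals).** Fix $i$, place the origin at $c_i$, and put $\eta=\kappa_0\varepsilon/10$. For every atom $a$ of the complex, define the shell
$$
D_a=\{u\in\mathbb R^3:\ \big||u|-|x_a|\big|\le\eta\}.
$$
Let $B$ be a set of atoms, and let $z\in\prod_{a\in B}D_a$. We claim that there is a signed measure of norm at most $M^C$ whose one-atom marginals are the point masses at $z_a$, and which is supported within $2\eta$, atom by atom, of rotated copies of $x_B$.

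Start from the point mass at $x_B$. Join each $x_a$ to $z_a$ inside $D_a$ by at most $M^C$ steps of length at most $\eta$. For a step from $u$ to $u'$, choose a rotation $R$ with $|Rx_a-u|\le\eta$. Add the point mass at $Rx_B$ with atom $a$ moved to $u'$, and subtract the one with atom $a$ moved to $u$. This changes only the marginal of $a$, and the changes telescope. The claim follows.

For $B=A_i$, complete each point mass of this measure. This gives a matched pair $\alpha(z)$ with the prescribed one-atom marginals.

Call a pair for unit $i$ *admissible* if its norm is at most $M^C$ and its pivots lie within $\varepsilon$ of the origin in pivot mode, or within $C\Lambda$ in free mode. Every $\alpha(z)$ is admissible. So is its reflection $\sigma\alpha=(\sigma\alpha^-,\sigma\alpha^+)$ in any plane that passes within $\eta$ of the origin.

**Step 3 (Only one-atom marginals matter).** For an admissible pair $\alpha$ and positions $y$ of the atoms outside unit $i$, define
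$$
\Phi_\alpha(y)=\langle\alpha^+-\alpha^-,F(\cdot,y)\rangle .
$$
Only $i$-heavy terms contribute, so $\Phi_\alpha$ is a one-body function of $y$. We claim that
$$
\alpha\text{ has zero one-atom marginals}\quad\Longrightarrow\quad\Phi_\alpha\approx0\ \text{ on }\prod_{e\notin A_i}D_e.\tag{A.4}
$$

First let $y$ lie within $2\eta$ of a rotated copy of the outside part of $x$. Take $\alpha_i=\alpha$, and complete the other units of $y$. The hypotheses of (A.3) hold. In particular, in pivot mode all the traces involved are within $\varepsilon$ of a rotated copy of $c$.

For $j\ne i$, a $j$-heavy term has at most one atom in unit $i$, so $H_j=0$. Since $\Phi_\alpha$ is one-body, $H_i=\Phi_\alpha(y)$. Thus (A.3) gives $\Phi_\alpha(y)\approx0$. Step 2, applied to the outside atoms, extends this to the whole product of shells and proves (A.4).

Now put $\Gamma(z,y)=\Phi_{\alpha(z)}(y)$, and allow differences with increments of any size inside the shells. A mixed difference in two outside atoms vanishes. A mixed difference in two atoms of unit $i$ is $\approx0$ by (A.4). Consequently, for $a\in A_i$ and $e\notin A_i$,
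$$
\Delta_{\{a,e\}}\Gamma\approx\beta_{ae}(u,u';v,v'),
$$
where $u,u'$ are the positions of $a$ and $v,v'$ are those of $e$. Indeed, the remaining atoms can be moved one at a time, and each move has an effect $\approx0$.

**Step 4 (Use reflection invariance).** Suppose that all atoms of $(z,y)$ lie in a plane passing within $\eta$ of the origin, and let $\sigma$ be the reflection in that plane. The pairs $\alpha(z)$ and $\sigma\alpha(z)$ have the same one-atom marginals. Invariance of $F$ and (A.4) give
$$
-\Phi_{\alpha(z)}(y)=\Phi_{\sigma\alpha(z)}(y)\approx\Phi_{\alpha(z)}(y).
$$
Hence $\Gamma(z,y)\approx0$.

Such a plane meets every shell, so the remaining atoms can always be placed in it. It follows that $\beta_{ae}\approx0$ whenever its four arguments lie in such a plane.

**Step 5 (Remove coplanarity).** Suppose that the line through $v$ and $v'$ passes within $\eta$ of the origin. It meets $D_a$ at some point $u''$. For arbitrary $u,u'\in D_a$, Step 4 gives
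$$
\beta_{ae}(u,u';v,v')\approx\beta_{ae}(u,u'';v,v')+\beta_{ae}(u'',u';v,v')\approx0 .
$$

Any two points of the sphere $|v|=|x_e|$ are joined inside $D_e$ by at most $M^C$ steps along such lines. This is trivial if $x_e=0$. Otherwise, it suffices to join points $v,v''$ of the sphere with $|v-v''|\le\eta^2/(2\Lambda)$. Pass through $v'=(1+\eta/|v|)v$. The first step is radial, and the line of the second has distance
$$
\frac{|v'\times(v''-v)|}{|v'-v''|}\le\frac{2\Lambda\,|v''-v|}{\eta}\le\eta
$$
from the origin.

Therefore, when every atom is restricted to its sphere, all mixed second differences of $\Gamma$ are $\approx0$. Let $x^0$ place each atom $a$ at $(|x_a|,0,0)$, and let $x^a$ be obtained from $x^0$ by moving atom $a$ to $x_a$. Then
$$
\Gamma(x)\approx\sum_a\Gamma(x^a)-(N-1)\Gamma(x^0)\approx0,
$$
because each configuration on the right lies in a plane through the origin.

**Step 6 (Combine).** Let each $\alpha_j$ be a completion of unit $j$ of $x$, and let $t$ be the type of $x$. Then $P(t)=F(x)$. For every $i$, (A.4) and Step 5 give $H_i\approx\Gamma(x)\approx0$. Equations (A.2) and (A.3) now yield $F(x)\approx0$. ∎

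### A.4 Proof of the classification at all orders

We work in free mode, and all identities are exact. Given $x\in\Omega_t$, change the reference and shrink $\varepsilon$ as in Section 3.5, so that $x$ is a pose. For any matched pairs, define $P(s)$ as above. A term is heavy for at most $r$ units, so $P$ is a multilinear polynomial of degree at most $r$. Moreover, $P(s)=0$ whenever $F$ vanishes on $\Omega_s$.

**Step 1 (The polynomial criterion).** If the pairs are completions of the units of $x$, then $P(t)=F(x)$. This proves sufficiency in (a). For necessity, substituting $\chi_1,\dots,\chi_m$ into a multilinear polynomial of degree at most $r$ gives an $SE(3)$-invariant $4r$-body function.

A multilinear polynomial of degree at most $n$ that vanishes on all types with at most $n$ minus signs is zero. To see this, expand it in the variables $(1-s_i)/2$ and evaluate at the support of a smallest monomial. Thus $n(k)\le r$ for both groups.

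**Step 2 (Lower bounds).** For $1\le n\le r$, the function
$$
W_n=\prod_{j=1}^n(\chi_{2j-1}-\chi_{2j})
$$
is nonzero and $4n$-body, and it vanishes on all types with fewer than $n$ D-units. It is always $SE(3)$-invariant, and it is $E(3)$-invariant when $n$ is even. When $n$ is odd, $\tau W_n$ is a nonzero $E(3)$-invariant function of order $4n+2$, with $\tau$ as in Section 4.3. These examples give all the lower bounds in (b).

It remains to treat an $E(3)$-invariant $F$ with $r$ odd and $k\le4r+1$. Assume that $F$ vanishes on all types with at most $r-1$ D-units. By reflection, it also vanishes on those with at most $r-1$ L-units. For $|I|=r$, let $H_I$ be the coefficient of $\prod_{i\in I}s_i$ in $P$. It is multilinear in the matched pairs. Every term that contributes to it has at least four atoms in each unit of $I$, and hence at most one atom outside these units.

**Step 3 (A relation among top coefficients).** Let $|J|=r-1$. The coefficient of $\prod_{j\in J}s_j$ in $P$ is an affine function of the remaining signs. It vanishes when these signs are all $+1$ and when they are all $-1$. Hence
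$$
\sum_{i\notin J}H_{J\cup\{i\}}=0.\tag{A.5}
$$
Suppose that $\alpha_j$ has zero one-atom marginals. Then $H_I=0$ when $j\notin I$, by the last observation of Step 2. When $j\in I$, the same conclusion follows from (A.5) with $J=I\setminus\{j\}$. So every $H_I$ depends only on one-atom marginals.

**Step 4 (Three factors of mass zero).** Suppose that the pairs have mass zero on a set $S$ of three units. A term that contributes to $H_I$ must meet all three, so $H_I=0$ unless $|I\cap S|\ge2$. For $r=1$, all $H_I$ therefore vanish.

For $r\ge3$, fix a set $K$ of $r-2$ units disjoint from $S$, and apply (A.5) to $J=K\cup\{j\}$ for each $j\in S$. This shows that any two of the three numbers $H_{K\cup S'}$, with $S'\subset S$ and $|S'|=2$, sum to zero. So all three vanish. For $I\supset S$, equation (A.5) with $J=I\setminus\{j\}$ and $j\in S$ then gives $H_I=0$ as well.

**Step 5 (Parity removes the top degree).** For arbitrary $z\in(\mathbb R^3)^N$, choose pairs whose one-atom marginals are the point masses at $z_a$. They exist by the construction in Step 2 of Appendix A.3, with translations in place of rotations. By Step 3, the resulting coefficient $\Gamma_I(z)=H_I$ does not depend on this choice.

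Every mixed difference of $\Gamma_I$ in three atoms vanishes. This follows from Step 3 if two of the atoms share a unit, and from Step 4 otherwise. By inclusion–exclusion, $\Gamma_I(z)$ is therefore a linear combination of values of $\Gamma_I$ at configurations with at most two atoms away from the origin.

Each of those configurations is fixed by a reflection $\sigma$. Reflecting all the pairs replaces $P(s)$ by $P(-s)$, so
$$
\Gamma_I(\sigma z)=(-1)^r\,\Gamma_I(z)=-\Gamma_I(z).
$$
All those values vanish, and hence $\Gamma_I\equiv0$.

For the completions of the units of $x$, the polynomial $P$ thus has degree at most $r-1$. It vanishes on all types with at most $r-1$ minus signs, so it is zero by Step 1. We conclude that $F(x)=P(t)=0$. ∎
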